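# Exact Error Exponents for Wavelet ICA with Smooth Sources

Claude

*Autonomous unpublished manuscript*

### Abstract

We determine how accurately a mixing matrix is recovered in dimension $d$ by whitening followed by global minimization of Barbedor's wavelet contrast. The sources have fixed, smooth, compactly supported densities. The resolution is $2^j=n^{\gamma+o(1)}$, with $\gamma$ in an explicit interval that always contains $(0,1/d)$. We prove matching lower and upper bounds $n^{-\beta+o(1)}$ on the error, where $\beta$ is a piecewise linear function of $\gamma$. The parametric exponent $1/2$ is reached if and only if $\gamma\le 1/(d+2)$ for the Daubechies wavelets D4 and above, and if and only if $\gamma\le 1/(2d+2)$ for the Haar wavelet. The loss comes from the only term of the contrast whose cost is exponential in $d$. For D4 and above, deleting this term gives the exponent $1/2$ for all $0<\gamma\le1/3$, in every dimension.

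## 1. Introduction

Microphones in a room, or electrodes on a scalp, record superpositions of signals that one would like to study separately. Independent component analysis (ICA) undoes the superposition using only the independence of the hidden signals. One observes $n$ independent copies of $X=AS$ in $\mathbb R^d$, where $A$ is invertible and $S$ has independent components, and one looks for a matrix $W$ such that $WA$ is close to a signed permutation.

Since Comon (1994), the usual method is to whiten the data and minimize a contrast over orthogonal matrices. Cardoso (1994) showed that whitening limits the attainable accuracy. For unknown regular source densities, estimators with error of order $n^{-1/2}$ were given by Samarov and Tsybakov (2004) and by Chen and Bickel (2006).

Barbedor (2005) introduced a contrast $\hat C_j$ that compares the empirical wavelet coefficients of the joint law, at resolution $j$, with the products of those of its marginals. He bounded its quadratic risk by a multiple of $2^{jd}/n$, and deduced the rule $2^j\approx n^{1/(4s+d)}$ for Besov regularity $s$. Barbedor (2006) obtained better risks with U-statistics.

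These results concern the value of the contrast. To our knowledge no rate is known for its minimizer, which is what the method returns. The simulations in Barbedor (2005) show that minimization can fail at high resolution, and they suggest that Haar is less accurate than the other wavelets.

In this paper we find the exponent of the error of the minimizer, for fixed $C^\infty$ compactly supported source densities. Let $2^j=n^{\gamma+o(1)}$. For $0<\gamma<1/d$ the error is $n^{-\beta+o(1)}$ in probability, with

$$\beta=\min\Big\{\frac12,\ \max\Big(1-\frac{(d+2)\gamma}2,\ \frac12-\frac{d\gamma}4\Big)\Big\}\qquad\text{for D4 and above,}$$

$$\beta=\min\Big\{\frac12,\ \max\Big(\frac{2-(d+1)\gamma}3,\ \frac12-\frac{d\gamma}4\Big)\Big\}\qquad\text{for Haar.}$$

For $d\ge3$ we also find the exponent on an interval beyond $1/d$. The parametric rate is thus lost well before $2^{jd}$ reaches $n$, and a smoother wavelet does not postpone the loss. On the other hand, for $d\geq 3$ the minimizer is still consistent at some resolutions with $2^{jd}\gg n$.

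The reason is that the bias $2^{jd}/n$ does not depend on $W$. What matters is a smaller random term, which oscillates because a rotation moves the sample across the dyadic grid. This term belongs to the squared norm of the joint density estimate. Section 6 shows that this norm can be left out.

The threshold $2^{j(d+2)}=n$ also occurs in average derivative estimation (Powell et al., 1989), and the Haar case is related to the cube root phenomenon of Kim and Pollard (1990). For the lower bound we cannot linearize, since the minimizer may lie many grid cells away from the truth. We show instead that the noise is nearly stationary on the orthogonal group, so that its minimum cannot single out a prescribed small ball. The proof uses the martingale structure of degenerate U-statistics (Hall, 1984) and Lindeberg's method for soft maxima (Chatterjee, 2005; Chernozhukov et al., 2013). One step is an anti-concentration bound of the kind studied by Belloni et al. (2024), which we prove in the form needed.

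## 2. Notations

The letters $C,c$ denote positive constants that do not depend on $n$ and may change from line to line. Inequalities are meant for $n$ large enough.

* ***Model***

The dimension $d\ge2$ is fixed. The sources $S^1,\dots,S^d$ are independent and centered, with variance one. Their densities $f^\ell$ are $C^\infty$, compactly supported, and do not depend on $n$. We write $f$ for their product, $\mu$ for the law of $S$, and $B$ for a centered ball containing its support. The empirical law of $S_1,\dots,S_n$ is $\mu_n$, and $\bar\mu=\mu_n-\mu$.

* ***Wavelets***

Let $\varphi$ be a real, compactly supported, orthonormal scaling function with $\int\varphi=1$, so that $\sum_k\varphi(\cdot-k)=1$. We consider two cases.

If $\varphi$ is the Haar function, we set $\nu=1/2$. If $\varphi$ belongs to the Sobolev space $H^\eta$ for every $\eta<1$, we call it *regular* and set $\nu=1$. A regular $\varphi$ is Hölder continuous. The Daubechies functions D2N are regular for all $N\ge2$ (Eirola, 1992; Daubechies, 1992, Chapter 7).

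Put $h=2^{-j}$, $\varphi_{jk}(t)=h^{-1/2}\varphi(t/h-k)$, and
$$\phi(t)=(\varphi_{jk}(t))_{k\in\mathbb Z},\qquad \Phi(y)=\phi(y^1)\otimes\dots\otimes\phi(y^d).$$
Arrays carry the $\ell_2$ norm unless otherwise stated. The projection $P_j$ at level $j$ satisfies $\|P_jg\|_\infty\le C\|g\|_\infty$ and $\|g-P_jg\|_\infty\le Ch\|\nabla g\|_\infty$. The kernel of $P_0$ is
$$K(u,v)=\prod_\ell K_1(u^\ell,v^\ell),\qquad K_1(u,v)=\sum_k\varphi(u-k)\varphi(v-k).$$

The function $K_1(u,u)$ is periodic with mean one. Set $\chi=0$ if it is constant, and $\chi=1$ otherwise. For Haar, $\chi=0$. For D4, the values $\varphi(1),\varphi(2)$ are $(1\pm\sqrt3)/2$, so $K_1(0,0)=2$ and $\chi=1$.

* ***Contrast and error***

Given $W$, let $\hat\alpha$ and $\hat\alpha^\ell$ be the averages of $\Phi(Y_i)$ and $\phi(Y_i^\ell)$ over the points $Y_i=W(X_i-\bar X)$. The wavelet contrast is
$$\hat C_j=\|\hat\alpha-\hat\alpha^1\otimes\dots\otimes\hat\alpha^d\|^2 .$$
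We use exact values of $\varphi$ and no periodization. Let $\hat W$ be any measurable global minimizer under the whitening constraint $W\hat\Sigma W^\top=I$, where $\hat\Sigma$ is the empirical covariance. Its error is
$$e_n=\operatorname{dist}(\hat WA,\mathcal P)$$
in operator norm, where $\mathcal P$ is the group of signed permutation matrices.

* ***Scales***

Throughout, $2^j=n^{\gamma+o(1)}$ with $0<\gamma<1/2$. The height and the modulus of continuity of the noise will be
$$\sigma=n^{-1}h^{-d/2}+\chi\, n^{-3/2}h^{-d},\qquad \omega(r)=\min(1,r/h)^\nu .$$
Thus $\sigma=n^{-\lambda+o(1)}$, with
$$\lambda=1-\frac{d\gamma}2\quad\text{if }\chi=0,\qquad \lambda=\min\Big(1-\frac{d\gamma}2,\ \frac32-d\gamma\Big)\quad\text{if }\chi=1 .$$
The value of $\chi$ is irrelevant when $\gamma\le1/d$. Let $\rho>0$ solve $\rho^2=\sigma\omega(\rho)$, that is,
$$\rho=\min\{(\sigma h^{-\nu})^{1/(2-\nu)},\ \sigma^{1/2}\}.$$
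Then $\max(\rho,n^{-1/2})=n^{-\beta+o(1)}$, where
$$\beta=\min\Big\{\frac12,\ \max\Big(\frac{\lambda-\nu\gamma}{2-\nu},\ \frac\lambda2\Big)\Big\}.\tag{1}$$
Note that $\omega(r)/r$ is nonincreasing and that $r/\omega(r)\le\max(r,h)$.

* ***Orders of magnitude***

We write $\xi\prec x$, or $\xi=O_\prec(x)$, if for all $\varepsilon,D>0$ one has $\mathbb P(|\xi|>n^\varepsilon x)\le n^{-D}$ for large $n$, uniformly in the parameters present. This includes deterministic $\xi$. The relation is preserved by maxima over polynomially many terms.

For a bounded kernel $k$, let $k^\circ$ be $k$ centered under $\mu$ in each variable, and let $U(k)=n^{-2}\sum_{i\ne i'}k^\circ(S_i,S_{i'})$. For symmetric $k$, separating the diagonal gives
$$\iint k\,d\bar\mu\,d\bar\mu=U(k)+\frac1n\int k(x,x)\,d\mu_n+O\Big(\frac1n\sup_x\|k(x,\cdot)\|_{L_1(\mu)}\Big).\tag{2}$$

We use three known inequalities, in which $L_2$ norms refer to $\mu$ and $m\le n$. For a function $F$ with values in a Hilbert space (Pinelis, 1994),
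$$\Big\|\sum_{i\le m}\big(F(S_i)-\mu F\big)\Big\|\prec n^{1/2}\|F\|_2+\|F\|_\infty.\tag{3}$$
For a symmetric kernel (Giné et al., 2000),
$$\sum_{i\ne i'\le m}k^\circ(S_i,S_{i'})\prec n\|k\|_2+n^{1/2}\sup_x\|k(x,\cdot)\|_2+\|k\|_\infty.\tag{4}$$
For independent centered vectors $\zeta_i$ in $\mathbb R^p$, Nemirovski's inequality (see Dümbgen et al., 2010) is
$$E\Big\|\sum_i\zeta_i\Big\|_\infty^2\le C\log(2p)\sum_iE\|\zeta_i\|_\infty^2.\tag{5}$$

## 3. Expansion of the wavelet contrast

The procedure is equivariant, so we take $A=I$. The candidate transformations of the sample are then $O\hat T$, where $O\in O(d)$ and $\hat Tx=\hat\Sigma^{-1/2}(x-\bar S)$. Replacing $S$ by $\Pi S$, with $\Pi\in\mathcal P$, preserves the assumptions. Any statement proved around $I$ therefore holds around each element of $\mathcal P$.

For an affine map, let $|T|$ be the operator norm of its linear part plus the length of its translation. By (3), $|\hat T-I|\prec n^{-1/2}$. Let $\mathcal T$ be the set of affine maps within $1/4$ of $O(d)$.

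For $T\in\mathcal T$, let $f_T$ be the density of $TS$, and let $g_T$ be $f_T$ minus the product of its marginals. Both are smooth in $(T,y)$ and supported in a fixed ball. Let $\hat C(T)$ be the contrast of the points $TS_i$.

Split the coefficients into their means and centered parts, $\hat\alpha=\alpha+a$ and $\hat\alpha^\ell=\alpha^\ell+a^\ell$. All of these depend on $T$. Put $\delta=\alpha-\otimes_\ell\alpha^\ell$, which is the array of coefficients of $g_T$. Put $b=\sum_{J\ne\emptyset}b_J$, where $b_J$ is the tensor product with factor $a^\ell$ for $\ell\in J$ and factor $\alpha^\ell$ for $\ell\notin J$. Then
$$\hat C(T)=\|\delta_T\|^2+\|a_T\|^2+R(T),\qquad R=2\langle\delta,a-b\rangle-2\langle a,b\rangle+\|b\|^2.\tag{6}$$
We study the three terms in turn.

**Proposition 3.1 (population contrast)**

*For $O\in O(d)$, one has $c\operatorname{dist}(O,\mathcal P)\le\|\delta_O\|\le C\operatorname{dist}(O,\mathcal P)$.*

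**proof** No source is Gaussian. By the Darmois–Skitovich theorem, $g_O=0$ if and only if $O\in\mathcal P$ (Comon, 1994).

The derivative of $f_O$ at $I$ in an antisymmetric direction $\Omega\neq0$ is $\dot f=-\sum_{\ell\ne m}\Omega_{\ell m}x^m\partial_\ell f$. Its marginals vanish because the sources are centered, so $\dot f$ is also the derivative of $g_O$. It is not zero, for otherwise $f$ would be invariant under all the rotations $e^{t\Omega}$. By compactness, $\|g_O\|_2\asymp\operatorname{dist}(O,\mathcal P)$.

Finally $\|\delta_O\|=\|P_jg_O\|_2$, and $\|g_O-P_jg_O\|_2\le Ch\|\nabla g_O\|_\infty\le Ch\operatorname{dist}(O,\mathcal P)$. ∎

Neither Haar nor D4 is continuously differentiable. The next lemma takes the place of derivatives. In the rest of this section, $n^{-1/2}\le r\le3$.

**Lemma 3.1 (envelope of the increments)**

*Given $T\in\mathcal T$ and $r$, there is a function $M$ on $\mathbb R^d$ with $\omega(r)\le M\le C$, whose mean square over every ball of radius $h$ is $\prec\omega(r)^2$, and such that*
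$$\|\phi((T'x)^\ell)-\phi((Tx)^\ell)\|_{\ell_1}\le Ch^{-1/2}M(x)$$
*for all $\ell$, all $x\in B$ and all $T'$ with $|T'-T|\le r$.*

**proof** For $t\le1$, define the bounded periodic function
$$m_t(u)=\sum_k\sup_{|v|\le t}|\varphi(u+v-k)-\varphi(u-k)|.$$
For every $\varepsilon>0$,
$$\int_0^1m_t^2\le C_\varepsilon t^{2\nu-\varepsilon}.\tag{7}$$
This is immediate for Haar. For regular $\varphi$ and $1/2<\eta<1$, the Sobolev embedding bounds the squared oscillation of $\varphi$ on an interval of length $3t$ by $Ct^{2\eta-1}$ times its squared $H^\eta$ seminorm on that interval. Multiplying by $t$ and summing over the intervals $[(i-1)t,(i+2)t]$ gives (7).

On $B$ we have $|T'x-Tx|\le th$ with $t=Cr/h$. Take $M(x)=\omega(r)+\sum_\ell m_t((Tx)^\ell/h)$ if $t\le1$, and $M=1$ otherwise. ∎

Set $k_T(x,y)=h^{-d}K(Tx/h,Ty/h)$ and $\kappa_T(x)=K(Tx/h,Tx/h)$. Then $|k_T|\le Ch^{-d}1_{\{|x-y|\le Ch\}}$. For $T,T'\in\mathcal T$ with $|T-T'|\le r$, the lemma gives on $B$
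$$|k_{T'}-k_T|\le Ch^{-d}1_{\{|x-y|\le Ch\}}\big(M(x)+M(y)\big),\qquad|\kappa_{T'}-\kappa_T|\le C\chi M.\tag{8}$$
Expanding $K(u,u)$ in a Fourier series and using the smoothness of $f_T$, we also get
$$\mu\kappa_T=1+O(h^D)\quad\text{for every }D.\tag{9}$$
The noise that governs the minimizer is
$$Z(T)=U(k_T)+n^{-1}h^{-d}\,\bar\mu\kappa_T .$$

**Lemma 3.2 (joint term)**

*One has $\|a_T\|^2=n^{-1}h^{-d}+Z(T)+O(1/n)$. If $|T-T'|\le r$, then $Z(T)-Z(T')\prec\sigma\omega(r)+\sigma^2$.*

**proof** Since $\|a_T\|^2=\iint k_T\,d\bar\mu\,d\bar\mu$, the first assertion follows from (2) and (9). By (3), (4) and (8),
$$Z(T)-Z(T')\prec \frac{\omega(r)}{nh^{d/2}}+\frac1{n^{3/2}h^{d/2}}+\frac1{n^2h^d}+\frac{\chi\,\omega(r)}{n^{3/2}h^d}.$$
The second assertion follows because $\omega(r)\ge n^{-1/2}$. ∎

The remainder oscillates with a smaller height,
$$\sigma_1=n^{-1}h^{-1/2}+n^{-3/2}h^{-2}.$$
Indeed $\sigma\ge1/(nh)$, so $\sigma_1/\sigma\le h^{1/2}+n^{-1/2}h^{-1}\le n^{-c}$.

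**Lemma 3.3 (remainder)**

*If $T\in\mathcal T$ and $|T-I|\le r$, then $R(T)-R(I)\prec rn^{-1/2}+\sigma_1\omega(r)$.*

**proof** We use repeatedly that $h\ge n^{-1/2}$ and $1/n\le rn^{-1/2}$. Write $y=Tx$ and $p^\ell_T=\langle\alpha^\ell_T,\phi\rangle$. This is the projection of a marginal of $f_T$. It is bounded, and Lipschitz in $T$ for the supremum norm.

Let $M$ be the envelope at $I$. Since the entries of $\alpha^\ell$ are $O(h^{1/2})$, we have $|p^\ell_T(y^\ell)-p^\ell_I(x^\ell)|\le CM(x)$.

Say that an array $\xi$ has *size* $z$ if $\|\xi_T\|+\|\xi_I\|\prec z$ and $\|\xi_T-\xi_I\|\prec z\omega(r)$. Sizes multiply under tensor and inner products, and $\alpha^\ell$ has size 1. By (3) and Lemma 3.1:

- $a^\ell$ has size $(nh)^{-1/2}$;
- $\langle a^\ell,\alpha^\ell\rangle=\bar\mu[p_T^\ell(y^\ell)]$ has size $n^{-1/2}$;
- $a_J:=\bar\mu\big[\otimes_{\ell\in J}\phi(y^\ell)\prod_{\ell\notin J}p^\ell_T(y^\ell)\big]$ has size $n^{-1/2}h^{-|J|/2}$.

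*Terms containing $\delta$.* These vanish at $I$, and $\|g_T\|_\infty\le Cr$. Hence $\langle\delta,a\rangle=\bar\mu[P_jg_T(y)]\prec rn^{-1/2}$. For $J=\{\ell\}$, we have $\langle\delta,b_J\rangle=\bar\mu\langle v,\phi(y^\ell)\rangle$ with $v$ deterministic and $\|v\|\le Cr$. The integrand has $L_2$ norm $O(r)$ and supremum $O(rh^{-1/2})$, so (3) gives $rn^{-1/2}$ again. For $|J|\ge2$, we have $\langle\delta,b_J\rangle\prec r/(nh)\le rn^{-1/2}$.

*Terms of size at most $\sigma_1$.* For $|J|\ge2$, the term $\langle a,b_J\rangle=\langle a_J,\otimes_{\ell\in J}a^\ell\rangle$ has size $n^{-1/2}(n^{-1/2}h^{-1})^{|J|}\le\sigma_1$. The term $\langle b_J,b_{J'}\rangle$ has size $(nh)^{-3/2}$ if $|J|+|J'|\ge3$, and size $1/n$ if $J$ and $J'$ are distinct singletons.

*Remaining terms.* These are $\|b_{\{\ell\}}\|^2-2\langle a,b_{\{\ell\}}\rangle=\iint q_T\,d\bar\mu\,d\bar\mu$, where
$$q_T(x,x')=\langle\phi(y^\ell),\phi(y'^\ell)\rangle\big(w_T(y)+w_T(y')\big),\qquad w_T(y)=\tfrac12\prod_{m\ne\ell}\|\alpha^m_T\|^2-\prod_{m\ne\ell}p^m_T(y^m).$$
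The difference $q_T-q_I$ is bounded by $Ch^{-1}(M(x)+M(x'))$. For fixed $x$ it vanishes outside two slabs of width $Ch$. Apply (2) to this difference.

By (4), $U(q_T-q_I)\prec n^{-1}h^{-1/2}\omega(r)$. The centered part of the diagonal term is $\prec n^{-3/2}h^{-1}\le1/n$. The mean of the diagonal term of $q_T$ is
$$\frac2{nh}\int K_1(y^\ell/h,y^\ell/h)\,w_T(y)f_T(y)\,dy,$$
which changes by $O(r/(nh))=O(rn^{-1/2})$ between $I$ and $T$. The last term of (2) is $O(1/n)$. ∎

We can now make the expansion uniform and include the whitening step. Put
$$\mathcal E(r)=rn^{-1/2}+\sigma_1\omega(r)+\sigma\omega(n^{-1/2})+\sigma^2,\qquad c_n=n^{-1}h^{-d}+R(I).$$

**Proposition 3.2 (uniform expansion)**

*Let $\mathcal O\subset O(d)$ be a deterministic set of polynomial cardinality. Then*
$$\sup\big|\hat C(O\hat T)-c_n-\|\delta_O\|^2-Z(O')\big|\prec\mathcal E(r),$$
*where the supremum is over all $O\in O(d)$ and $O'\in\mathcal O$ with $|O-I|\le r$ and $|O-O'|\le n^{-1/2}$.*

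**proof** Take a net of $\mathcal T$ with mesh $n^{-D}$ and polynomial cardinality. Let $[T]$ be a net point nearest to $T$. We claim that, for $D$ large,
$$\sup_{T\in\mathcal T}|\hat C(T)-\hat C([T])|\prec n^{-1}+\sigma^2 .$$
For regular $\varphi$, Hölder continuity even gives the bound $n^{-1}$.

For Haar, $\hat C=h^{-d}\|\Lambda\|^2$, where $\Lambda$ is the array of cell frequencies minus products of marginal frequencies. At a net point, $\|\Lambda\|_\infty\prec h^d+1/n$ by (3). The number of observations within $Cn^{-D}$ of a cell boundary is $\prec1$, and only these can change cells between $[T]$ and $T$. So $\Lambda$ changes by $O_\prec(1/n)$ in $\ell_1$, and $\hat C$ changes by $O_\prec(n^{-1}+n^{-2}h^{-d})$. This proves the claim.

Now apply (6) at $T'=[O\hat T]$, which satisfies $|T'-O|\prec n^{-1/2}$ uniformly in $O$. Since $T\mapsto\delta_T$ is Lipschitz, $\|\delta_{T'}\|^2-\|\delta_O\|^2\prec rn^{-1/2}$. Lemmas 3.2 and 3.3 hold simultaneously at all points and pairs of points taken from the net and from $\mathcal O$. They give
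$$Z(T')-Z(O')\prec\sigma\omega(n^{-1/2})+\sigma^2,\qquad R(T')-R(I)\prec rn^{-1/2}+\sigma_1\omega(r).$$
Adding these bounds proves the proposition. ∎

## 4. Error upper bound

In this section and the next we assume $\lambda>0$. The admissible resolutions are therefore
$$0<\gamma<\min\Big(\frac12,\frac2d\Big)\quad\text{if }\chi=0,\qquad 0<\gamma<\min\Big(\frac12,\frac3{2d}\Big)\quad\text{if }\chi=1.\tag{10}$$

**Proposition 4.1 (upper bound for the minimizer)**

*Under the assumptions of Section 2 and (10), $e_n\prec n^{-\beta}$.*

**proof** Let $\bar\rho=\max(\rho,n^{-1/2})$, and let $r\ge n^\varepsilon\bar\rho$ be dyadic. Consider the matrices $O$ for which $I$ is a nearest element of $\mathcal P$ and $r/2<|O-I|\le r$. Take for $\mathcal O$ an $n^{-1/2}$-net of $O(d)$ containing $I$. Propositions 3.1 and 3.2 and Lemma 3.2 give, uniformly over these $O$,
$$\hat C(O\hat T)-\hat C(\hat T)\ge cr^2-O_\prec\big(rn^{-1/2}+\sigma\omega(r)+\sigma^2\big).$$
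Now $\sigma\omega(r)\le\sigma\omega(\rho)\,r/\rho=r\rho$, and $\sigma=\rho^2/\omega(\rho)\le\rho$. The error term is therefore $\prec r\bar\rho\le n^{-\varepsilon}r^2$, and none of these $O$ is a minimizer.

A union bound over dyadic $r$ and over $\mathcal P$ shows that the minimizing $\hat O$ satisfies $\operatorname{dist}(\hat O,\mathcal P)\prec\bar\rho$. Whitening adds $O_\prec(n^{-1/2})$. ∎

## 5. Error lower bound

The proof uses two lemmas on the noise $Z$, which are given in the Appendix.

**Proposition 5.1 (lower bound for the minimizer)**

*Under the assumptions of Section 2 and (10), $\mathbb P(e_n\le n^{-\beta-\varepsilon})\to0$ for every $\varepsilon>0$.*

**proof** Suppose first that $\beta=1/2$. Since $\hat\Sigma=(\hat W^\top\hat W)^{-1}$, the event implies $|\hat\Sigma_{12}|\le Cn^{-1/2-\varepsilon}$. Its probability tends to zero because $\sqrt n\,\hat\Sigma_{12}$ is asymptotically standard normal.

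Suppose now that $\beta<1/2$, so that $\rho=n^{-\beta+o(1)}$. Take $0<\varepsilon<\min(\beta,\gamma,1/2-\beta)$ and set
$$r=n^{-\varepsilon}\rho,\qquad\Delta=\sigma\omega(r).$$
Since $\varepsilon$ can be arbitrarily small and $\mathcal P$ is finite, it suffices to prove that $\mathbb P(|\hat O-I|\le2r)\to0$.

*Step 1: at distance $r$, the noise dominates.* We have $\omega(r)\ge n^{-\varepsilon}\omega(\rho)$, and hence
$$\Delta\ge r\rho,\qquad \frac{\sigma}{\omega(r)}\le n^\varepsilon\Big(\frac{\rho}{\omega(\rho)}\Big)^2\le n^\varepsilon\max(\rho,h)^2 .$$
Also $\omega(r)\ge r$ and $\omega(n^{-1/2})/\omega(r)=(n^{-1/2}/\min(r,h))^\nu$. Together with $\sigma_1\le n^{-c}\sigma$, these relations give
$$r\le n^{-c},\qquad n^{-1/2}+\sigma\le n^{-c}\omega(r),\qquad r^2+\mathcal E(r)\le n^{-c}\Delta.\tag{11}$$

Fix an integer $L\ge1$. Let $\mathcal B_0$ be an $n^{-1/2}$-net of $\{O\in O(d):|O-I|\le2r\}$, of polynomial cardinality. Let $Q$ be the rotation by the angle $8r$ in the first coordinate plane, and put
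$$\mathcal B_m=\mathcal B_0Q^m,\qquad\mathcal B=\bigcup_{|m|\le L}\mathcal B_m,\qquad V_O=\frac{Z(I)-Z(O)}\Delta\quad(O\in\mathcal B).$$
The blocks $\mathcal B_m$ lie within $Cr$ of $I$, and they are at distance at least $r$ from one another.

If $|\hat O-I|\le2r$, compare the contrast at $\hat O$ with its values on $\mathcal B$. Proposition 3.2 and (11) show that, outside an event of probability $o(1)$,
$$\max_{\mathcal B_0}V\ge\max_{\mathcal B}V-n^{-c_1}\tag{12}$$
for some $c_1>0$. It remains to bound the probability of (12).

*Step 2: passage to a Gaussian vector.* Let $\theta=n^{c_2}$, with $c_2>0$ small. For $\mathcal A\subset\mathcal A'\subset\mathcal B$ and $z\in\mathbb R^{\mathcal B}$, define
$$\pi(\mathcal A\mid\mathcal A';z)=\frac{\sum_{O\in\mathcal A}e^{\theta z_O}}{\sum_{O\in\mathcal A'}e^{\theta z_O}} .$$
This function depends only on the differences of the coordinates of $z$. Direct differentiation shows that, for $k\le3$, the absolute values of its partial derivatives of order $k$ sum to at most $C\theta^k$.

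Let $t_n=n^{-c_1}+\theta^{-1}\log|\mathcal B|$. On the event (12), we have $\pi(\mathcal B_0\mid\mathcal B;V+t_n1_{\mathcal B_0})\ge1/2$. Let $V^*$ be a centered Gaussian vector with the covariance of $V$, and set
$$p(t)=E\,\pi(\mathcal B_0\mid\mathcal B;V^*+t1_{\mathcal B_0}).$$
By Markov's inequality and Lemma 7.2, if $c_2$ is small enough, the probability of (12) is at most $2p(t_n)+o(1)$.

*Step 3: the shift $t_n$ is negligible.* Write $\pi_O=\pi(\{O\}\mid\mathcal B;V^*+t1_{\mathcal B_0})$ and $v(O,O')=\operatorname{Var}(V_O-V_{O'})$. Gaussian integration by parts gives
$$E\sum_O\pi_OV^*_O=\frac\theta2\,E\sum_{O,O'}\pi_O\pi_{O'}\,v(O,O').$$
By Lemma 7.1(c), $v\ge c$ between different blocks. The right side is therefore at least
$$c\,\theta\,E\sum_{O\in\mathcal B_0,\ O'\notin\mathcal B_0}\pi_O\pi_{O'}=c\,p'(t).$$
The left side is at most $E\max_OV_O^*$, which is $\prec1$ by Lemma 7.1(a). Since $t_n\le n^{-c}$, we obtain $p(t_n)=p(0)+o(1)$.

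*Step 4: no block is preferred.* By Lemma 7.1(b), right multiplication by $Q^m$ changes the variances of the increments of $V^*$ by at most $n^{-c}$. After one coordinate is subtracted from the others, it changes their covariances by $O(n^{-c})$. By Gaussian interpolation, the expectation of a function $\pi$ then changes by $O(\theta^2n^{-c})$, which is $o(1)$ for small $c_2$. Hence, for $0\le m\le L$,
$$p(0)\le E\,\pi\Big(\mathcal B_0\,\Big|\bigcup_{i=-m}^{L-m}\mathcal B_i;V^*\Big)=E\,\pi\Big(\mathcal B_m\,\Big|\bigcup_{i=0}^{L}\mathcal B_i;V^*\Big)+o(1).$$
The expectations on the right sum to one over $m$, so $p(0)\le1/(L+1)+o(1)$.

We have shown that $\limsup_n\mathbb P(|\hat O-I|\le2r)\le2/(L+1)$, and $L$ is arbitrary. ∎

**Corollary 5.1 (exact exponent)**

*Under the assumptions of Section 2 and (10),*
$$-\frac{\log e_n}{\log n}\longrightarrow\beta\quad\text{in probability},$$
*with $\beta$ given by (1). One has $\beta=1/2$ if and only if $\gamma\le1/(d+2)$ for a regular wavelet, and if and only if $\gamma\le1/(2d+2)$ for Haar.*

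**proof** The limit follows from Propositions 4.1 and 5.1. Since $\lambda<1$, the equality $\beta=1/2$ means $\lambda\ge1-\nu/2+\nu\gamma$. As $\lambda\le1-d\gamma/2$, this requires $\gamma\le\nu/(d+2\nu)$. Conversely, such a $\gamma$ is smaller than $1/d$, so $\lambda=1-d\gamma/2$ and the inequality holds. ∎

| $\gamma$ | Haar | D4 |
|---|---|---|
| $(0,\,1/8]$ | $1/2$ | $1/2$ |
| $[1/8,\,1/5]$ | $(2-4\gamma)/3$ | $1/2$ |
| $[1/5,\,2/7]$ | $(2-4\gamma)/3$ | $1-5\gamma/2$ |
| $[2/7,\,1/3]$ | $1/2-3\gamma/4$ | $1/2-3\gamma/4$ |
| $[1/3,\,1/2)$ | $1/2-3\gamma/4$ | $3/4-3\gamma/2$ |

*Table 1. The exponent $\beta$ in dimension 3.*

The table confirms that Haar is less accurate at moderate resolutions. In the last row, where $2^{jd}$ exceeds $n$, the order is reversed, because the diagonal of the Haar kernel is constant and creates no noise.

**Corollary 5.2 (the resolution rule for Besov regularity $s$)**

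*For sources as in Section 2, let $2^j\asymp n^{1/(4s+d)}$ with $s>0$. The error exponent is $1/2$ if and only if $s\ge1/2$ for a regular wavelet, and if and only if $s\ge(d+2)/4$ for Haar. For a regular wavelet and $s<1/2$, it equals*
$$\max\Big(\frac{8s+d-2}{8s+2d},\ \frac{8s+d}{16s+4d}\Big).$$

**proof** Substitute $\gamma=1/(4s+d)<1/d$ in Corollary 5.1. ∎

Our densities belong to every Besov space. Below these values of $s$, no sharper analysis can therefore give the rate $n^{-1/2}$ on $B_{s2\infty}$ for the minimizer tuned by this rule.

## 6. A reduced contrast

The noise $Z$ comes entirely from $\|\hat\alpha\|^2$. This term estimates $\int f_T^2$, which is the same for all whitening transformations. It is customary to drop the joint entropy from mutual information for the same reason, and Hild et al. (2001) did so for the quadratic Rényi entropy. Here we are led to
$$\tilde C_j=\hat C_j-\|\hat\alpha\|^2=\prod_{\ell=1}^d\|\hat\alpha^\ell\|^2-\frac2n\sum_{i=1}^n\prod_{\ell=1}^d\langle\hat\alpha^\ell,\phi(Y_i^\ell)\rangle .$$
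Only univariate projections appear. Given the $Y_i$, and counting an evaluation of $\varphi$ as one operation, the cost for D2N is $O(ndN)$. The computation of $\hat C_j$ in Barbedor (2005) costs $O(n(2N-1)^d+2^{jd})$.

**Proposition 6.1 (accuracy of the reduced contrast)**

*Let the sources be as in Section 2, let $\varphi$ be regular, and let $0<\gamma\le1/3$. For every fixed $d\ge2$, a global minimizer of $\tilde C_j$ under the whitening constraint has error $\prec n^{-1/2}$. Condition (10) is not required.*

**proof** Section 3 did not use (10). Put $F(T)=\|f_T-P_jf_T\|_2^2$. By (6),
$$\tilde C(T)=-\|f_T\|_2^2+\|\delta_T\|^2+R(T)-2\bar\mu[P_jf_T\circ T]+F(T).$$
The first term is the same for all $T=O\hat T$. Let $|T-I|\le r$, with $r\ge n^{-1/2}$. Since $\omega(r)\le r/h$ and $\gamma\le1/3$, Lemma 3.3 gives $R(T)-R(I)\prec rn^{-1/2}$.

Next we claim that $\|P_jf_T\circ T-P_jf\|_{L_2(\mu)}\prec r$. We have $\|P_j(f_T-f)\|_\infty\le Cr$, so it suffices to consider $P_jf(Tx)-P_jf(x)$. If $r>h$, this is $O(r)$ because $\|f-P_jf\|_\infty\le Ch$. If $r\le h$, the coefficients involved equal $h^{d/2}(f(x)+O(h))$. The partition of unity and Lemma 3.1 then give the bound $ChM(x)$, whose $L_2$ norm is $\prec r$.

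By (3), the fourth term thus varies by $O_\prec(rn^{-1/2})$ between $I$ and $T$. Both random bounds are uniform in $T$, by Hölder continuity and a net.

The function $F$ and its first two derivatives are $O(h^2)$. Its derivative at $I$ along a rotation is $-2\langle P_jf,\dot f\rangle$, with $\dot f$ as in Proposition 3.1. This is a sum of products of bounded factors, and each product contains a factor
$$\langle P_jf^\ell,(f^\ell)'\rangle=h\sum_k\psi(hk)\psi'(hk),\qquad \psi(t)=\int f^\ell(t+hu)\varphi(u)\,du .$$
The support and all the derivatives of $\psi$ are bounded uniformly in $h$. By Poisson summation, the factor equals $\int\psi\psi'+O(h^D)=O(h^D)$ for every $D$. For $|O-I|\le r$ it follows that
$$|F(O\hat T)-F(\hat T)|\le Ch^2r^2+O_\prec(rn^{-1/2}),$$
by Taylor's formula if $r\le1/10$, and by $F=O(h^2)$ otherwise.

On the shells used in Proposition 4.1 we therefore have
$$\tilde C(O\hat T)-\tilde C(\hat T)\ge(c-Ch^2)r^2-O_\prec(rn^{-1/2}),$$
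and the same union bound concludes. ∎

## 7. Appendix

Here $r$ and $\Delta$ are as in the proof of Proposition 5.1, so that (11) holds. We write $\omega=\omega(r)$. All orthogonal matrices considered lie within $C_0r$ of $I$, for a fixed $C_0$.

**Lemma 7.1 (variance of the increments)**

*Let $v(O,O')=\Delta^{-2}\operatorname{Var}(Z(O)-Z(O'))$. Then*

*(a) $v(O,O')\prec1$;*

*(b) $|v(OQ,O'Q)-v(O,O')|\le n^{-c}$ for every orthogonal $Q$ with $|Q-I|\le C_0r$;*

*(c) $v(O,O')\ge c$ if $|O-O'|\ge r$.*

**proof** Put $k=k_O-k_{O'}$ and $\kappa=\kappa_O-\kappa_{O'}$. The two parts of $Z$ are uncorrelated, so
$$\Delta^2v(O,O')=\frac{2(n-1)}{n^3}\|k^\circ\|_2^2+\frac{\operatorname{Var}_\mu\kappa}{n^3h^{2d}}.$$
By (8), $\|k\|_2^2\prec h^{-d}\omega^2$ and $\int|k(x,y)|\,d\mu(y)\prec M(x)$. Hence $\|k^\circ\|_2^2=\|k\|_2^2+O_\prec(\omega^2)$. With (9), this gives
$$\Delta^2v(O,O')=\frac2{n^2}\iint k^2f(x)f(y)\,dx\,dy+\frac1{n^3h^{2d}}\int\kappa^2f\,dx+O(n^{-c}\Delta^2).\tag{13}$$
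By (8), both main terms are $\prec\Delta^2$, even with $f$ replaced by $1_B$. This proves (a). Right multiplication by $Q$ amounts to replacing $f$ by $f\circ Q^{-1}$ in (13). Since $|f\circ Q^{-1}-f|\le Cr1_B$ and $r\le n^{-c}$, we obtain (b).

For (c), we first consider translations. Let
$$\Gamma(\tau)=\int_0^1\!\!\int_{\mathbb R}K_1(u,u')K_1(u+\tau,u'+\tau)\,du'\,du=\sum_k\langle\varphi(\cdot+\tau),\varphi(\cdot-k)\rangle^2 .$$
Then $0\le\Gamma\le\Gamma(0)=1$. The Fourier coefficients of $\Gamma$ are nonnegative, because it is the autocorrelation of the periodic $L_2$-valued function $u\mapsto K_1(u,u+\cdot)$.

Moreover $\Gamma(1/2)<1$. Otherwise $\varphi(\cdot+1/2)$ would be a finite combination of integer translates of $\varphi$, and the left end of its support would differ from that of $\varphi$ by an integer.

It follows that $1-\Gamma(\tau)\ge c\sin^2(\pi m\tau)$ for some integer $m\ge1$. For Haar, $1-\Gamma(\tau)=2\tau(1-\tau)$ on $[0,1]$, and we take $m=1$. In both cases, for $\tau\in\mathbb R^d$ and every $\ell$,
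$$\int_{[0,1]^d}\!\int_{\mathbb R^d}\big(K(u+\tau,u'+\tau)-K(u,u')\big)^2du'\,du=2\Big(1-\prod_i\Gamma(\tau^i)\Big)\ge c\,|\sin\pi m\tau^\ell|^{2\nu}.\tag{14}$$

Now let $H=O'O^{-1}$. The first integral in (13) equals
$$\iint\big(K(Hu,Hu')-K(u,u')\big)^2f_O(hu)f_O(hu')\,du\,du'.$$
There is a fixed cube $D_0$ such that $f_O\ge c$ on a neighbourhood of it. Restrict $u$ to the cells $z+[0,1]^d$ with $z\in\mathbb Z^d\cap h^{-1}D_0$. The kernels vanish unless $|u-u'|\le C$. On such a cell, $H$ therefore moves $u$ and $u'$ by $\tau_z+O(r)$, where $\tau_z=(H-I)z$. By (7), replacing $H$ by the translation $\tau_z$ changes the kernel, in $L_2$ norm over the cell, by $O_\prec(r^\nu)$. This is $o(\omega)$, because $r^\nu/\omega=\max(r,h)^\nu\le n^{-c}$.

Some entry $(\ell,\ell')$ of $H-I$ has modulus at least $r/d$. When $z^{\ell'}$ alone varies, $\tau_z^\ell$ runs through an arithmetic progression with step of order $r=o(1)$ and with of the order of $1/h$ terms. A fixed proportion of these terms satisfy $|\sin\pi m\tau_z^\ell|\ge c\min(1,r/h)$. By (14), at least $ch^{-d}$ cells each contribute at least $c\omega^2$. The first integral in (13) is thus at least $ch^{-d}\omega^2$.

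If $\chi=1$, then $\nu=1$ and the function $K_1(u,u)$ is nonnegative, periodic and not constant. Its normalized autocorrelation has the properties of $\Gamma$ used in (14). The same argument gives $\int\kappa^2f\ge c\omega^2$. Inserting these bounds in (13) proves (c). ∎

**Lemma 7.2 (Gaussian approximation of the U-statistic)**

*Let $\mathcal B$ be deterministic of polynomial cardinality, let $V_O=(Z(I)-Z(O))/\Delta$ for $O\in\mathcal B$, and let $V^*$ be centered Gaussian with the same covariance. Let $\theta\ge1$, and let $\Psi$ be a smooth function whose partial derivatives of order $k=2,3$ have absolute values summing to at most $C\theta^k$. Then*
$$|E\Psi(V)-E\Psi(V^*)|\le C\theta^3n^{-c},$$
*where $c$ does not depend on $\theta$.*

**proof** For $O\in\mathcal B$, put $k=k_I-k_O$, and let $\kappa$ be $\kappa_I-\kappa_O$ minus its mean. Then $V=\sum_i\xi_i$, with martingale differences
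$$\xi_{i,O}=\frac1{n^2\Delta}\Big(2\sum_{i'<i}k^\circ(S_i,S_{i'})+h^{-d}\kappa(S_i)\Big).$$
A single envelope $M$, taken at $I$, serves for all $O$. With $N(x,y)=1+h^{-d}1_{\{|x-y|\le Ch\}}$, (8) gives
$$|k^\circ(x,y)|\prec N(x,y)\big(M(x)+M(y)\big),\qquad|\kappa|\prec\chi M.\tag{15}$$

*Third moments.* Apply (5) conditionally on $S_i$ and use (15). We get
$$E\|\xi_i\|_\infty^2\prec\frac{(nh^{-d}+\chi h^{-2d})\,\omega^2}{n^4\Delta^2}\le\frac1n.$$
Applying (3) conditionally on $S_i$, and then (11), we also get
$$\|\xi_i\|_\infty\prec\frac{n^{1/2}h^{-d/2}+h^{-d}}{n^2\Delta}\le\frac{n^{-1/2}+\sigma}\omega\le n^{-c}.$$
Since $\|\xi_i\|_\infty$ is always bounded by a power of $n$, it follows that $\sum_iE\|\xi_i\|_\infty^3\le n^{-c}$.

*Conditional covariances.* Let $\mathcal V_i$ be the covariance matrix of $\xi_i$ given $S_1,\dots,S_{i-1}$. With $k',\kappa'$ corresponding to $O'$,
$$n^4\Delta^2\,\mathcal V_i(O,O')=4\sum_{i',i''<i}G(S_{i'},S_{i''})+2h^{-d}\sum_{i'<i}G_1(S_{i'})+\text{constant},\tag{16}$$
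where
$$G(y,y')=\int k^\circ(x,y)k'^\circ(x,y')\,d\mu(x),\qquad G_1(y)=\int\big(k^\circ(x,y)\kappa'(x)+k'^\circ(x,y)\kappa(x)\big)\,d\mu(x).$$
The kernel $G$ is centered in each variable, and we may symmetrize it. Since $M\ge\omega$, we have $M(x)+M(y)\le2M(x)M(y)/\omega$. Then (15) and the bound on the local mean squares of $M$ yield
$$|G(y,y')|\prec N(y,y')M(y)M(y'),\qquad|G_1|\prec\omega,$$
with a larger constant in the definition of $N$.

By (4), the terms with $i'\ne i''$ in (16) sum to
$$O_\prec\big(nh^{-d/2}\omega^2+n^{1/2}h^{-d/2}\omega+h^{-d}\big).$$
By (3), the other terms deviate from their mean by $O_\prec(n^{1/2}h^{-d}\omega+h^{-d})$. Since $n^4\Delta^2\ge n^2h^{-d}\omega^2$, (11) gives
$$\max_{O,O'}|\mathcal V_i-E\mathcal V_i|\prec\frac1n\Big(h^{d/2}+\frac1{n^{1/2}\omega}\Big)\le n^{-1-c}.$$

*Replacement.* Let $\zeta_i$ be independent centered Gaussian vectors with covariances $E\mathcal V_i$, independent of the sample. Their sum has the law of $V^*$, and $\sum_iE\|\zeta_i\|_\infty^3\prec n^{-1/2}$.

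Replace the $\xi_i$ by the $\zeta_i$ one at a time, expanding $\Psi$ at $\sum_{i'<i}\xi_{i'}+\sum_{i'>i}\zeta_{i'}$. The first order terms have mean zero. The other terms contribute at most
$$C\theta^2\sum_iE\max_{O,O'}|\mathcal V_i-E\mathcal V_i|+C\theta^3\sum_iE\big(\|\xi_i\|_\infty^3+\|\zeta_i\|_\infty^3\big)\le C\theta^3n^{-c}.\qquad∎$$
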